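# A short proof of the decomposition theorem for piecewise linear functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The decomposition theorem of Conn and Mongeau concerns a piecewise linear function near a point where the gradients of the active ridges are linearly independent. It writes the function, uniquely, as an affine function plus one term per ridge. In the continuous case we obtain existence, uniqueness and the coefficients from a single vector identity, without changing coordinates or comparing the gradients of different cells. The same identity proves the discontinuous version, in which the function is lower semicontinuous, no ridge is a fault on both sides, and the formula holds on the lower side of the faults. The continuity needed there is derived from the definition of a fault. The optimality conditions at non-degenerate, non-contact points follow.

**Key words:** Piecewise linear function, decomposition, ridge, fault, discontinuous optimization, optimality conditions.

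## 1 Introduction

Our subject is the local formula

$$f(x)=f(\hat x)+g^T(x-\hat x)+\sum_i \nu^i\min\bigl(0,a_i^T(x-\hat x)\bigr), \tag{1}$$

where $f$ is piecewise linear and the $a_i$ are the gradients of the $m$ ridges through $\hat x$. Conn and Mongeau [4, Theorem 1] proved that a continuous $f$ has exactly one such formula when the $a_i$ are linearly independent. Their Theorem 4 extends this to functions with jumps. These two forms of the decomposition theorem underlie their optimality conditions and their algorithm.

As an example, take

$$f(x_1,x_2)=\max(0,\ x_1,\ x_1+x_2,\ 2x_1+x_2), \tag{2}$$

whose ridges are $x_1=0$ and $x_1+x_2=0$. Its four pieces are described by one vector and two scalars. In general, one vector and $m$ scalars describe $2^m$ pieces.

The proof in [4] incorporates a simplification credited there to A. Lewis. It completes the $a_i$ to a basis, transforms the $2^m$ gradients to the new coordinates, solves the relations that continuity imposes on them, and transforms back. Separate arguments give uniqueness and a rule for computing the coefficients.

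A second route comes from circuit theory. Chua and Deng [3] characterize representations by single-ridge terms through the *consistent variation* property: the gradient must change by the same vector wherever a given ridge is crossed. To use this criterion one must both prove it and verify the property. Kahlert and Chua [8] study degenerate intersections, and Fu [6] recasts the criterion in toric terms.

The third route is the closest to ours. A piecewise linear function on a simplicial fan is determined by its values on the rays; see [1, 2, 7]. To deduce (1), one splits off the common null space of the $a_i$, identifies the $2m$ rays of the resulting fan, and fits $g$ and the $\nu^i$ to the values on them.

We use the elementary fact behind this last route, that a function linear on a cone is additive there. We also use the device, standard for fans, of subtracting the linear piece of one cone. We claim neither idea as new. The simplification is to split $x$ into a point $x^+$ of that one cone and a multiple of one direction for each negative residual. The null space and half of the rays then disappear into $x^+$, where the function vanishes. There is nothing left to fit or to check for consistency, and the proof consists of identity (5) below.

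In the discontinuous case, the proof in [4] takes for granted that $f$ is continuous on the lower side of its faults. Lemma 1 proves this, assuming nothing about the values of $f$ on the ridges beyond lower semicontinuity and the hypothesis on faults.

Dereich and Kassing [5, Theorem 4.3] obtain a global representation by shallow ReLU networks under a condition on how the ridges intersect. Corollary 1 is a result of that kind. We have not examined their proof, so our comparison of simplicity is with the three routes above.

Section 2 fixes the terminology. Sections 3 and 4 treat the continuous and discontinuous cases, and Section 5 concludes. No cited result is used in any proof.

## 2 Terminology

Let $\{a_i^Tx-b_i\}_{i\in\mathcal R}$ be a finite family of affine functions on $\mathbb R^n$, with $a_i\ne0$. We call these functions, and also their zero sets, *ridges*. A *cell* is a connected component of the complement of the ridges. A function $f:\mathbb R^n\to\mathbb R$ is *piecewise linear* with these ridges if it is affine on every cell.

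Ridge $i$ is *active* at $x$ if $a_i^Tx=b_i$, and $\mathcal A(x)$ is the set of such indices. The point $x$ is *non-degenerate* if $\{a_i\}_{i\in\mathcal A(x)}$ are linearly independent. We write $f'(x;d)$ for the one-sided directional derivative.

Fix a non-degenerate point $\hat x$ and put $\mathcal A=\mathcal A(\hat x)$. By independence we can choose vectors $\{v_i\}_{i\in\mathcal A}$ such that

$$a_i^Tv_i=1,\qquad a_j^Tv_i=0\quad (j\in\mathcal A,\ j\neq i). \tag{3}$$

The vectors $\pm v_i$ are single-dropping directions in the sense of [4].

In local arguments we translate and subtract a constant, so that $\hat x=0$ and $f(0)=0$. We let $B$ be an open ball centred at $0$ that meets only the ridges in $\mathcal A$. For $J\subseteq\mathcal A$, define the closed cone

$$C_J=\{x:\ a_i^Tx\ge0\ \ (i\in J),\quad a_i^Tx\le0\ \ (i\in\mathcal A\setminus J)\}.$$

By (3), the inequalities defining $C_J$ can all hold strictly. The points of $B$ where they do are dense in $B\cap C_J$ and lie in a single cell. We denote by $\ell_J$ the affine function that equals $f$ on this cell, and by $c^J$ its gradient.

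## 3 Continuous Piecewise Linear Functions

### 3.1 The Decomposition

**Definition 1** *A decomposition of a continuous piecewise linear function $f$ at $\hat x$ consists of a vector $g$ and scalars $\{\nu^i\}_{i\in\mathcal A}$ such that (1), summed over $\mathcal A$, holds for all $x$ near $\hat x$.*

**Theorem 1 (Decomposition)** *A continuous piecewise linear function $f$ has exactly one decomposition at each non-degenerate point $\hat x$. It is given by*

$$g=c^{\mathcal A},\qquad \nu^i=-f'(\hat x;v_i)-f'(\hat x;-v_i). \tag{4}$$

The idea is to push $x$ into $C_{\mathcal A}$ along the directions $v_i$. This can be done without leaving a cone on which $f$ is linear.

**Proof:** By continuity, $f=\ell_J$ on $B\cap C_J$, so $\ell_J(0)=0$. Extending $f$ from $B$ by positive homogeneity, we may assume that $f$ is linear on each $C_J$. Put $g=c^{\mathcal A}$ and $h(x)=f(x)-g^Tx$. Then $h$ is linear on each $C_J$ and zero on $C_{\mathcal A}$.

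Given $x$, let $J=\{i\in\mathcal A: a_i^Tx\ge0\}$ and define $x^+$ by

$$x=x^++\sum_{i\in\mathcal A\setminus J}|a_i^Tx|\,(-v_i). \tag{5}$$

By (3), $a_i^Tx^+=\max(0,a_i^Tx)$ for all $i\in\mathcal A$. Hence $x^+\in C_{\mathcal A}\cap C_J$. The vectors $x$ and $-v_i$, $i\in\mathcal A\setminus J$, also lie in $C_J$. Applying $h$ to (5) therefore gives

$$h(x)=\sum_{i\in\mathcal A\setminus J}|a_i^Tx|\,h(-v_i). \tag{6}$$

This is (1) with $\nu^i=-h(-v_i)=-f(-v_i)-f(v_i)$, as stated in (4).

For uniqueness, restrict any decomposition to $C_{\mathcal A}$, which has non-empty interior. This forces $g=c^{\mathcal A}$. Evaluating it at a small positive multiple of $-v_i$ then forces $\nu^i=-h(-v_i)$. $\square$

The two tests for uniqueness in the last paragraph are those of [4].

For the function (2) at the origin, $a_1=(1,0)^T$ and $a_2=(1,1)^T$, so $v_1=(1,-1)^T$ and $v_2=(0,1)^T$. We have $g=(2,1)^T$, $f(v_i)=1$ and $f(-v_i)=0$. Thus

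$$f(x)=2x_1+x_2-\min(0,x_1)-\min(0,x_1+x_2).$$

### 3.2 Two Consequences

The first is the construction rule of [4, Proposition 1].

**Proposition 1** *Under the hypotheses of Theorem 1, $c^{J\setminus\{i\}}-c^J=\nu^ia_i$ whenever $i\in J\subseteq\mathcal A$.*

**Proof:** Differentiating (1) in the interior of $C_J$ gives $c^J=g+\sum_{k\in\mathcal A\setminus J}\nu^ka_k$. Subtract this from the same formula for $J\setminus\{i\}$. $\square$

The second is stated without proof at the end of [4, Section 3.1].

**Corollary 1** *If $f$ is continuous and piecewise linear, and every point is non-degenerate, then there are scalars $\{\nu^i\}_{i\in\mathcal R}$ such that $f(x)-\sum_{i\in\mathcal R}\nu^i\min(0,a_i^Tx-b_i)$ is affine on $\mathbb R^n$.*

**Proof:** The decomposition at $\hat x$ yields one at any nearby point $y$: the terms of ridges inactive at $y$ are affine near $y$, and the other terms keep their coefficients. By uniqueness, the coefficient $\nu^i$ is locally constant on ridge $i$. It is therefore constant there, since a hyperplane is connected. With these constants, the stated difference is affine near every point, and hence affine. $\square$

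## 4 Discontinuous Piecewise Linear Functions

In this section $f$ is piecewise linear and lower semicontinuous, which is the standing convention of [4, Section 4].

### 4.1 Soaring Directions and Faults

We recall the definitions from [4]. A direction $d$ is *soaring* from $x$ if

$$\liminf_{\delta\to0^+}f(x+\delta d)>f(x).$$

For a non-degenerate $x$, the set $\mathcal S^\pm(x)$ consists of those $i\in\mathcal A(x)$ for which every $d$ satisfying

$$\pm a_i^Td>0,\qquad a_j^Td=0\quad(j\in\mathcal A(x)\setminus\{i\}) \tag{7}$$

is soaring from $x$. We write $i\in\mathcal F^\pm(\hat x)$ if every neighbourhood of $\hat x$ contains a non-degenerate $x$ with $i\in\mathcal S^\pm(x)$. The *faults* at $\hat x$ are the elements of $\mathcal F=\mathcal F^+(\hat x)\cup\mathcal F^-(\hat x)$, a subset of $\mathcal A$. A continuous function has no faults.

Suppose that $\hat x$ is non-degenerate and that $\mathcal F^+(\hat x)\cap\mathcal F^-(\hat x)=\emptyset$. After changing the signs of some ridges we may assume, as in [4], that $\mathcal F^+(\hat x)=\emptyset$. As there are finitely many ridges, we can then shrink $B$ so that

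$$\mathcal S^+(x)=\emptyset\quad\text{and}\quad\mathcal S^-(x)\subseteq\mathcal F\qquad\text{for all }x\in B. \tag{8}$$

Here every $x\in B$ is non-degenerate, because $\mathcal A(x)\subseteq\mathcal A$.

**Lemma 1** *Under these assumptions, if $x\in B\cap C_J$ and every fault active at $x$ belongs to $J$, then $f(x)=\ell_J(x)$.*

**Proof:** We use induction on $|\mathcal A(x)|$. If no ridge is active at $x$, the claim is the definition of $\ell_J$.

Otherwise pick $i\in\mathcal A(x)$. Take the sign $+$ if $i\in J$, and the sign $-$ if not; in the second case $i\notin\mathcal F$. By (8), some $d$ satisfying (7) with this sign is not soaring from $x$. For small $\delta>0$, the point $x+\delta d$ lies in $B\cap C_J$ and has active set $\mathcal A(x)\setminus\{i\}$. By induction,

$$f(x+\delta d)=\ell_J(x+\delta d)\longrightarrow\ell_J(x)\qquad(\delta\to0^+).$$

This limit is at most $f(x)$ because $d$ is not soaring, and at least $f(x)$ by lower semicontinuity. $\square$

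### 4.2 The Decomposition

The lower side of the faults is described by the cone

$$K=\{d:\ a_i^Td\ge0\ \ (i\in\mathcal F)\}=\bigcup_{J\supseteq\mathcal F}C_J.$$

**Definition 2** *Let $\mathcal F=\mathcal F^-(\hat x)$. A decomposition of $f$ at $\hat x$ consists of a vector $g$ and scalars $\{\nu^i\}_{i\in\mathcal A\setminus\mathcal F}$ such that (1), summed over $\mathcal A\setminus\mathcal F$, holds for all $x$ near $\hat x$ with $x-\hat x\in K$.*

The next statement is [4, Theorem 4], together with the values of the coefficients.

**Theorem 2 (Decomposition, Discontinuous Case)** *Let $f$ be lower semicontinuous and piecewise linear, and let $\hat x$ be a non-degenerate point with $\mathcal F^+(\hat x)\cap\mathcal F^-(\hat x)=\emptyset$. Orient the ridges so that $\mathcal F=\mathcal F^-(\hat x)$. Then $f$ has exactly one decomposition at $\hat x$, given by (4) for $i\in\mathcal A\setminus\mathcal F$.*

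**Proof:** By Lemma 1, $f=\ell_J$ on $B\cap C_J$ for every $J\supseteq\mathcal F$. Extending $f$ from $B\cap K$ to $K$ by positive homogeneity, we may assume that it is linear on each of these cones. Define $g$ and $h$ as in Theorem 1.

For $x\in K$, the set $J$ in (5) contains $\mathcal F$. Thus $h$ is linear on $C_J$, and (6) follows as before, with only indices outside $\mathcal F$ in the sum. The uniqueness argument also applies, since $K$ contains $C_{\mathcal A}$ and the vectors $-v_i$, $i\in\mathcal A\setminus\mathcal F$. $\square$

Differentiating as in Proposition 1 gives $c^{J\setminus\{i\}}-c^J=\nu^ia_i$ whenever $\mathcal F\subseteq J\subseteq\mathcal A$ and $i\in J\setminus\mathcal F$. This is the rule of [4, Proposition 2].

### 4.3 Optimality Conditions

For completeness we deduce [4, Theorems 2 and 5], along much the same lines as there.

Consider the sets on which the sign of every residual $a_j^Tx-b_j$ is fixed. The point $\hat x$ is a *contact point* if some fault $i$ satisfies either of the following:

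1. $i\in\mathcal F^+(\hat x)\cap\mathcal F^-(\hat x)$;
2. $f$ has equal limits at $\hat x$ along two such sets lying strictly on opposite sides of ridge $i$.

A continuous function has no contact points.

**Theorem 3 (Optimality Conditions)** *Under the hypotheses of Theorem 2, suppose that $\hat x$ is not a contact point. Then $\hat x$ is a local minimum of $f$ if and only if $g=\sum_{i\in\mathcal A}u_ia_i$ for scalars satisfying*

$$u_i\ge0\quad(i\in\mathcal A),\qquad u_i\le-\nu^i\quad(i\in\mathcal A\setminus\mathcal F).$$

**Proof:** Let $x\in B\setminus K$ and $J=\{i\in\mathcal A:a_i^Tx\ge0\}$. Then $J$ contains $\mathcal A(x)$, so $f(x)=\ell_J(x)$ by Lemma 1. Lower semicontinuity gives $\ell_J(0)\ge f(0)=\ell_{\mathcal A}(0)$. Since $J$ omits a fault, equality would make $0$ a contact point. There are finitely many sets $J$, so $f>f(0)=0$ at all points outside $K$ that are close enough to $0$. Hence $0$ is a local minimum exactly when

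$$\phi(x)=g^Tx+\sum_{i\in\mathcal A\setminus\mathcal F}\nu^i\min(0,a_i^Tx)$$

is non-negative on $K$.

If it is, then $g$ is orthogonal to the common null space of the $a_i$, so $g=\sum_{i\in\mathcal A}u_ia_i$. For any $g$ of this form and any $x\in K$,

$$\phi(x)=\sum_{i\in\mathcal A}u_i\max(0,a_i^Tx)+\sum_{i\in\mathcal A\setminus\mathcal F}(-\nu^i-u_i)\max(0,-a_i^Tx).$$

The stated inequalities are therefore sufficient. Taking $x=v_i$ for $i\in\mathcal A$, and $x=-v_i$ for $i\in\mathcal A\setminus\mathcal F$, shows that they are necessary. $\square$

## 5 Conclusions

Both forms of the decomposition theorem come from applying $h$ to identity (5). Linear independence supplies the directions $v_i$. Continuity, or Lemma 1 when there are faults, makes $h$ linear on a closed cone containing all the vectors in that identity. At a degenerate point the $v_i$ do not all exist and a decomposition may fail to exist [4, Section 6.2]. We have not addressed that case, nor optimality at contact points.
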